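# Proportional Neuro-Impulsive Control at Vanishing Firing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrate-and-fire neuron with output-proportional spikes can stabilize a linear plant by emulating a static gain, but the known design needs a bias current that keeps it firing fast at rest. We ask when this bias can be made arbitrarily small. For a minimal unstable single-input single-output plant of order at least two, let $s_k$ be the sum of the real parts of its $k$ rightmost poles. When $s_2<0$, let $\ell$ be a normalized $L^1$ norm of the stable part of its impulse response. We prove that the bias can tend to zero at a fixed threshold, with a fixed ball inside the basin of attraction, if $s_2<0$ and $\ell<1$. This is impossible if $s_2>0$, or if $s_2<0$ and $\ell>1$. In the positive case, for a precisely tuned gain and initial states in that ball, the overshoot is bounded uniformly in the bias, and without bias the neuron fires only $O(\ln t)$ spikes up to time $t$. If the threshold may grow, almost every unstable plant of order at least three can be stabilized at arbitrarily low resting rates exactly when $s_2<0$ (second pole real) or $s_3<0$ (second pole non-real).

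## I. Introduction

One reason to control with spikes is that the controller can stay silent most of the time. Stability guarantees, however, mostly come from the opposite regime, in which many small spikes imitate a continuous feedback [2], [3]. Eilers and Pfister [4] point out that this viewpoint can hide the advantages of spiking. They go beyond it for drifts with bounded displacement, a class that excludes unstable linear plants.

Fernandez Lorden, Petri, Heemels, and Franci [1] recently introduced the *neuro-impulsive control system* (NICS). Its single neuron integrates the rectified output plus a bias current, and fires impulses proportional to the output. They prove semi-global asymptotic stability for every single-input single-output (SISO) linear time-invariant (LTI) plant that is stabilizable by static output feedback (SOF). Their design bounds the bias from below. In their pendulum example, the certified neuron keeps firing about 350 times per unit of time after the plant has settled, although their simulations show that a much smaller bias also works.

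How slowly, then, can this neuron fire? There are two obstacles. The plant runs in open loop for long stretches, and a single constant gain must undo the resulting growth. Moreover, when the bias is small the output decides the firing times, so the transient caused by one spike can trigger the next at the wrong moment.

Dwell time conditions such as [5] test a given range of firing intervals, whereas here the range grows without bound and the order of the intervals matters. Time-varying gains can nullify a minimal plant at almost any sampling period [6], but the neuron has no such freedom. It is also known that sampling can remove obstructions to strong stabilizability [7]. We borrow two classical ideas. Placing the state on the stable manifold of a saddle and then waiting is the principle of Ott, Grebogi, and Yorke [8], and Hunt [9] implemented it with proportional feedback. The sum of the two leading exponents is the saddle value of homoclinic bifurcation theory [10]. To our knowledge, the criteria below are new.

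Our first contribution is a criterion, exact except on its boundary, for the bias to be removable without losing the basin of attraction. Besides the saddle value, it involves a number $\ell$ that comes entirely from the integrate-and-fire mechanism. The second contribution is the best local decay rate in the slow-firing limit. It determines, for almost every unstable plant of order at least three, whether arbitrarily low resting rates are possible when the threshold is free. Neither result assumes SOF stabilizability.

Section II collects the tools, and Section III poses the problem. Section IV states the intermediate results, and Section V proves the main theorems. Section VI revisits the pendulum of [1], and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

Hybrid solutions, asymptotic stability, and basins of attraction are understood as in [11]. We write $\rho(M)$ for the spectral radius of $M\in\mathbb C^{n\times n}$. The sums $c_k$ of its principal minors of size $k$ are, up to sign, the coefficients of its characteristic polynomial. The usual root bounds give

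$$|c_k|\le\tbinom nk\rho(M)^k,\qquad \rho(M)\le 2\max_{1\le k\le n}|c_k|^{1/k}.\tag{1}$$

We use three more standard facts.

- *Lyapunov's first method* [12]. The origin is asymptotically stable for a map $\mathbf x\mapsto M\mathbf x+o(\|\mathbf x\|)$ if $\rho(M)<1$, and unstable if $\rho(M)>1$.
- *The Poincaré–Miranda theorem* [13]. If $d$ continuous functions on a box in $\mathbb R^d$ are such that the $k$th has opposite signs on the two faces normal to the $k$th axis, then they have a common zero.
- *Growth of exponential polynomials.* A finite sum $\sum_\zeta q_\zeta(t)e^{\zeta t}$, with distinct $\zeta$ and non-zero polynomials $q_\zeta$, is not $O(e^{\beta t})$ for any $\beta<\max\operatorname{Re}\zeta$. Indeed, its Laplace transform has a pole at every $\zeta$.

## III. Control system setup and problem statement

The plant is $\dot{\mathbf x}=A\mathbf x+Bu$, $y=C\mathbf x$, with $\mathbf x\in\mathbb R^n$, scalar $u$ and $y$, and impulse response $h(t)=Ce^{At}B$. Its poles $\lambda_k=\sigma_k+\mathrm i\omega_k$ are listed with multiplicity, by decreasing real part and then by decreasing imaginary part. We set

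$$s_k:=\sigma_1+\dots+\sigma_k .$$

The following assumption holds throughout.

**Assumption 1 (Unstable minimal plant).** The plant is controllable and observable, $n\ge2$, and $\sigma_1>0$.

In particular, the residue $R_k$ of the transfer function at a simple pole $\lambda_k$ is non-zero.

The NICS of [1] is

$$\begin{aligned}\dot{\mathbf x}&=A\mathbf x,&\dot\xi&=|C\mathbf x|+I_b,&&\xi\in[0,\Delta],\\ \mathbf x^+&=(I-\alpha BC)\mathbf x,&\xi^+&=0,&&\xi\ge\Delta,\end{aligned}\tag{2}$$

with threshold $\Delta>0$, bias $I_b$, and spike gain $\alpha$. We allow either sign of $\alpha$, and we take $I_b>0$ unless stated otherwise. The set to be stabilized is $\mathcal A:=\{\mathbf 0\}\times[0,\Delta]$. On it, the neuron fires with the *resting period* $\overline T:=\Delta/I_b$. The number of spikes up to time $t$ is denoted by $N(t)$.

Multiplying $\mathbf x,\xi,\Delta,I_b$ by the same positive number maps solutions to solutions and preserves $\overline T$. We may therefore take $\Delta=1$ in proofs.

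**Definition 2 (Slow and low-bias stabilizability).** The plant is *slowly stabilizable* if, for every compact set $\mathcal Z$ of initial conditions, there are parameters with arbitrarily large $\overline T$ for which $\mathcal A$ is asymptotically stable and its basin contains $\mathcal Z$.

It is *low-bias stabilizable* if there are $\Delta,r>0$ such that, for every sufficiently small $I_b>0$, some $\alpha$ makes $\mathcal A$ asymptotically stable with a basin containing $\{\|\mathbf x\|\le r\}\times[0,\Delta]$.

By scaling, the second property implies the first. The first lets the designer raise $\Delta$ and $I_b$ until the output hardly affects the firing times, and the second does not. Our problem is to determine which plants have each property.

## IV. Impact map analysis

From a post-jump state $(\mathbf x,0)$, the neuron fires after the time $T=T(\mathbf x)$ that solves

$$I_bT+\int_0^T|Ce^{At}\mathbf x|\,dt=\Delta.\tag{3}$$

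The impact map of [1] is then $\mathbf x\mapsto\Phi(T(\mathbf x),\alpha)\mathbf x$, where

$$\Phi(T,\alpha):=Je^{AT},\qquad J:=I-\alpha BC.$$

**Lemma 3 (First approximation).** If $\rho(\Phi(\overline T,\alpha))>1$, then $\mathcal A$ is unstable. If $\rho(\Phi(\overline T,\alpha))<1$, then $\mathcal A$ is asymptotically stable, and any compact set lies in its basin once $\Delta$ and $I_b$ are multiplied by a large enough common factor.

The best local exponent per unit of time at resting period $T$ is thus

$$\gamma(T):=\inf_{\alpha\in\mathbb R}\frac1T\ln\rho(\Phi(T,\alpha)).$$

Its upper limit depends on two poles only, and not on the zeros.

**Lemma 4 (Decay available at all long periods).** We have $\limsup_{T\to\infty}\gamma(T)=s_2/2$. If $\sigma_1>\sigma_2$, the constant gain $\alpha=1/R_1$ achieves this upper limit.

Well-chosen periods can do better when the plant oscillates. To quantify this we need a generic assumption, which Theorem 9 does not use.

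**Assumption 5 (Separated leading poles).** The poles have at least two distinct real parts. Each of the two largest is attained either by one simple real pole or by one simple conjugate pair, and the residues at these poles have non-zero real parts.

Let $m\in\{2,3,4\}$ be the number of these poles, and let $m_1\in\{1,2\}$ be the number with real part $\sigma_1$. Every index $k\le m$ other than $m_1$ and $m$ satisfies $\lambda_{k+1}=\overline{\lambda_k}$ and $\omega_k>0$. We call such an index *splitting*. Set $Q_k:=R_1+\dots+R_k$. Then $Q_{m_1}$ and $Q_m$ are real, and $0\ne Q_{m_1}\ne Q_m$.

**Lemma 6 (Leading terms of the characteristic polynomial).** Under Assumption 5, there is $\eta>0$ such that the coefficients of $\Phi(T,\alpha)$ satisfy, for $k\le m$,

$$e^{-s_kT}c_k=f_k+O\big((1+|\alpha|)e^{-\eta T}\big),\tag{4}$$

where

$$f_k:=\begin{cases}1-\alpha Q_k,&k\in\{m_1,m\},\\ 2\operatorname{Re}\big[(1-\alpha Q_k)e^{\mathrm i\omega_kT}\big],&k\text{ splitting.}\end{cases}$$

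Moreover, for $j\le m$ and $j\le k\le n$,

$$c_k=O\big((1+|\alpha|)e^{kTs_j/j}\big).\tag{5}$$

These estimates are uniform in the frequencies of the first $m$ poles when the rest of the partial fraction expansion is fixed.

We now turn to the nonlinear behavior. Whenever $\sigma_1>\sigma_2$, the pole $\lambda:=\lambda_1$ is real and simple. Let $R:=R_1$, choose $\mathbf v$ with $A\mathbf v=\lambda\mathbf v$ and $C\mathbf v=1$, and let $E$ be the invariant subspace of the other poles. Write

$$\mathbf x=p\mathbf v+\mathbf w,\qquad B=R(\mathbf v+\mathbf b),\qquad \mathbf w,\mathbf b\in E.$$

Then $y=p+C\mathbf w$ and $h(t)=R(e^{\lambda t}+g(t))$, where $g(t):=Ce^{At}\mathbf b$. By Assumption 1, $g\not\equiv0$. With the gain error $\varepsilon:=1-\alpha R$, the jump reads

$$p^+=\varepsilon p-(1-\varepsilon)C\mathbf w,\qquad \mathbf w^+=\mathbf w-(1-\varepsilon)(p+C\mathbf w)\mathbf b.\tag{6}$$

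Suppose that $s_2<0$, so that $\sigma_2<-\lambda$. We define

$$\ell:=\lambda\int_0^\infty|g(t)|\,dt=\frac{\lambda}{|R|}\int_0^\infty\big|h(t)-Re^{\lambda t}\big|\,dt.\tag{7}$$

To interpret $\ell$, let the unstable mode grow from nearly zero to $P$, which charges the neuron by about $|P|/\lambda$. A spike with $\varepsilon=0$ cancels this mode and leaves the transient $-Pg(t)$, which charges the neuron by $\ell|P|/\lambda$. So $\ell$ compares the charge that a spike causes with the charge that caused it.

Flow $i\ge0$ of a solution starts at $(p_i,\mathbf w_i)$, lasts a time $T_i$, and ends at $(P_i,\mathbf W_i)$. Let $\tau_i:=T_i/\overline T$. For $\Delta=1$, the integral of $|y|$ over flow $i$ is at most $1-\tau_i$, with equality if $i\ge1$ and $T_i<\infty$.

The next lemma also covers $I_b=0$, with $\overline T=\infty$ and $\tau_i=0$. In that case a last flow may be infinite. This forces $p_i=0$, and we then set $P_i=0$.

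**Lemma 7 (Dwell time growth).** Suppose $s_2<0$, $\ell<1$, and $\Delta=1$. Let $1<\nu<|\sigma_2|/\lambda$ and $0<\delta\le(1-\ell)/6$. There are $L\ge1$ and $r>0$ such that the following holds whenever $2L/(1-\ell)\le\overline T\le\infty$, $|\varepsilon|\le e^{-\lambda\overline T}$, and $\|\mathbf x_0\|\le r$. Every flow $i\ge1$, and also flow $0$ if $T_0\ge L$, satisfies

$$T_i\ge L,\qquad\|\mathbf w_i\|\le3\lambda\|\mathbf b\|,\qquad|P_i|\le\lambda(1-\tau_i+\delta).\tag{8}$$

Consecutive flows with $i\ge1$ satisfy

$$T_{i+1}\ge\nu T_i\quad\text{or}\quad1-\tau_{i+1}\le\ell(1-\tau_i)+3\delta.\tag{9}$$

When $\ell>1$, short and long flows can instead alternate forever.

**Lemma 8 (Periodic solutions that approach the origin).** Suppose $s_2<0$, $\ell>1$, and $\Delta=1$. Let $\overline T\to\infty$ with $\varepsilon=O(e^{-\lambda\overline T})$. For large $\overline T$, the NICS has a periodic solution with $\mathbf x\not\equiv\mathbf 0$ that passes through a state $(\mathbf x,0)$ with $\|\mathbf x\|=o(1)$.

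## V. Stability of slowly firing NICSs

The state does not contract from the start, since a small initial condition may grow to size $\Delta$ before the neuron reacts. The quantity that improves from spike to spike is the dwell time. Once it is close to $\overline T$, a linear contraction takes over.

**Theorem 9 (Stabilization with a vanishing bias).** Let Assumption 1 hold.

(a) If $s_2<0$ and $\ell<1$, the plant is low-bias stabilizable. More precisely, let $0\le\chi<1$ and $1<\nu<|\sigma_2|/\lambda$. There are $r,M,T^*>0$, independent of $\Delta$, $I_b$, and $\alpha$, such that the following holds for $\|\mathbf x_0\|\le r\Delta$ and any $\xi_0\ge0$.

- If $T^*\le\overline T<\infty$ and $|1-\alpha R|\le\chi e^{-\lambda\overline T}$, then $\mathcal A$ is asymptotically stable, the solution converges to it, and at all times
$$\|\mathbf x\|\le M\Delta,\qquad N(t)\le t/\overline T+M\ln\overline T.$$
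- If $I_b=0$ and $\alpha=1/R$, then at all times
$$\|\mathbf x\|\le M\Delta,\qquad N(t)\le2+\frac{\ln(1+t)}{\ln\nu},\qquad\int_0^t\|\mathbf x\|\le M\Delta\,(1+N(t)).$$

(b) If $s_2>0$, or if $s_2<0$ and $\ell>1$, the plant is not low-bias stabilizable.

*Proof.* Take $\Delta=1$.

(a) Fix $\mu\in(\lambda\nu,|\sigma_2|)$, so that $e^{At}=O(e^{-\mu t})$ on $E$. Choose $\delta\in(0,(1-\ell)/6]$ so small that

$$\tau_*:=1-\frac{4\delta}{1-\ell}>\frac\lambda\mu.$$

Take $L$ and $r$ from Lemma 7, and let $T^*\ge2L/(1-\ell)$. The implied constants below do not depend on $\overline T$, $\alpha$, or the solution.

On a flow satisfying (8), we have $|p|\le2\lambda$ and $\int|p|\le2$, while $\mathbf w$ decays exponentially from a bounded value. Hence both the supremum and the integral of $\|\mathbf x\|$ over this flow are $O(1)$. The same is true for flow $0$ when $T_0<L$. This proves the bounds on $\|\mathbf x\|$ and on its integral.

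If $I_b=0$, the second alternative in (9) is impossible, because $\tau_i=0$ and $\ell+3\delta<1$. Therefore $T_i\ge\nu^{i-1}$ for $i\ge1$. If $N(t)\ge2$, then $t\ge T_{N(t)-1}\ge\nu^{N(t)-2}$, which gives the spike count.

Now let $I_b>0$. By (9), $\tau_{i+1}\ge\psi(\tau_i)$ for $i\ge1$, where

$$\psi(\tau):=\min\{\nu\tau,\ 1-\ell(1-\tau)-3\delta\}.$$

The function $\psi$ is increasing. For $0<\tau\le\tau_*$ its second entry is at least $\tau+\delta$, so $\psi(\tau)\ge\min(\nu,1+\delta)\tau$. Since $\tau_1\ge1/\overline T$, there is $i_*=O(\ln\overline T)$ such that $\tau_i\ge\tau_*$ for all $i\ge i_*$.

For any $T\in[\tau_*\overline T,\overline T]$, formula (6) shows that $e^{AT}J$ maps $(P,\mathbf W)$ to a state $(P',\mathbf W')$ with

$$|P'|\le\chi|P|+O(e^{\lambda\overline T})\|\mathbf W\|,\qquad\|\mathbf W'\|\le O(e^{-\mu\tau_*\overline T})(|P|+\|\mathbf W\|).$$

Fix $\beta\in(\lambda,\mu\tau_*)$ and consider the norm

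$$V(P,\mathbf W):=|P|+e^{\beta\overline T}\|\mathbf W\|.$$

If $T^*$ is large enough, all these maps contract $V$ by the factor $(1+\chi)/2$. Taking $T=\overline T$ gives $\rho(\Phi(\overline T,\alpha))=\rho(e^{A\overline T}J)<1$, so $\mathcal A$ is asymptotically stable by Lemma 3.

Along the solution, $V_i:=V(P_i,\mathbf W_i)$ decays geometrically for $i\ge i_*$. Also $V_{i_*}=O(1)$, by (8) and $\tau_{i_*}\ge\tau_*$. On flow $i>i_*$, the supremum and the integral of $\|\mathbf x\|$ are $O(|P_i|+\|\mathbf w_i\|)=O(V_{i-1})$. Hence $\mathbf x\to\mathbf 0$ and $\int_0^\infty|y|\le i_*+O(1)$. Summing (3) over the flows yields

$$N(t)\le1+t/\overline T+\int_0^t|y|\le t/\overline T+O(\ln\overline T).$$

(b) If $s_2>0$, Lemmas 3 and 4 give arbitrarily large $\overline T$ at which $\mathcal A$ is unstable for every $\alpha$.

Suppose instead that $s_2<0$ and $\ell>1$. If $\mathcal A$ is stable, Lemma 3 gives $|\operatorname{tr}\Phi(\overline T,\alpha)|\le n$. Since

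$$\operatorname{tr}\Phi(\overline T,\alpha)=\operatorname{tr}e^{A\overline T}-\alpha h(\overline T)=\varepsilon e^{\lambda\overline T}+o(1+|\varepsilon|),$$

every stabilizing gain satisfies $\varepsilon=O(e^{-\lambda\overline T})$. For any $r>0$ and all large $\overline T$, Lemma 8 then gives a non-convergent solution starting in $\{\|\mathbf x\|\le r\}\times\{0\}$. ∎

Part (a) leads to the following design, in which the gain depends neither on the initial conditions nor on the bias. The constants $r$ and $T^*$ are those of the proof, and we give no closed form for them.

> **Design procedure.**
> 1. Check that $s_2<0$ and $\ell<1$.
> 2. Set $\alpha=1/R$.
> 3. Choose $\Delta$ such that $\|\mathbf x\|\le r\Delta$ on $\mathcal Z$.
> 4. Choose any $I_b\in(0,\Delta/T^*]$.

The theorem separates the roles of the two inputs of the neuron. Without the term $|C\mathbf x|$, the solution from $(p_0\mathbf v,0)$ grows by the factor $e^{\lambda\overline T}$ before the first spike, so the uniform overshoot bound is due to output-driven firing. Without the bias, the same solution reaches $|y|\ge\lambda\Delta$ for every $p_0\ne0$. Some bias is therefore necessary for Lyapunov stability, but an arbitrarily small one suffices.

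The price is precision in the gain, and the restriction on $\chi$ is sharp. In the coordinates $(P,e^{\beta\overline T}\mathbf W)$, we have $e^{A\overline T}J=\operatorname{diag}(\varepsilon e^{\lambda\overline T},0)+o(1)$. An error $|\varepsilon|=\chi e^{-\lambda\overline T}$ with $\chi>1$ thus destabilizes the loop for large $\overline T$.

We next let the designer choose the resting period and the threshold as well.

**Theorem 10 (Best decay along long periods).** Let Assumptions 1 and 5 hold, and set $\gamma_*:=\liminf_{T\to\infty}\gamma(T)$.

(a) If $m\le3$, then $\gamma_*=s_m/m$.

(b) If $m=4$, let $\omega_3=-\omega_4>0$ vary while the rest of the partial fraction expansion is fixed. Then $\gamma_*=s_3/3$ for almost every $\omega_3$, whereas $\gamma_*=s_4/4$ on a dense $G_\delta$ set of values of $\omega_3$.

*Proof.* Let $\alpha_*:=1/Q_{m_1}$. For a splitting index $k$, the difference $Q_k-Q_{m_1}$ is a residue up to sign, so $1-\alpha_*Q_k\neq0$. Hence the function $\phi\mapsto\operatorname{Re}[(1-\alpha_*Q_k)e^{\mathrm i\phi}]$ has only simple zeros. They form a set $\phi_k+\pi\mathbb Z$, where $\phi_k\in[0,\pi)$ depends only on the residues.

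*Lower bounds.* Let $m_1\le j\le m$. Suppose that $\rho(\Phi(T,\alpha))\le e^{\beta T}$, with $\beta<s_j/j$, along a sequence of pairs $(T,\alpha)$ with $T\to\infty$. Since $s_k/k\ge s_j/j$ for $k\le j$, (1) and (4) give $\eta'>0$ such that

$$f_k=O\big((1+|\alpha|)e^{-\eta'T}\big),\qquad k\le j.\tag{10}$$

The case $k=m_1$ shows that $\alpha$ is bounded, and then that $\alpha=\alpha_*+O(e^{-\eta'T})$. If $j=m$, the case $k=m$ gives $Q_m=Q_{m_1}$, a contradiction. Thus $\gamma_*\ge s_m/m$ in all cases.

If $m=4$ and $j=3$, then (10) places $\omega_1T-\phi_1$ and $\omega_3T-\phi_3$ within $O(e^{-\eta'T})$ of $\pi\mathbb Z$. Consequently,

$$\operatorname{dist}\Big(\frac{\omega_3}{\omega_1}(\phi_1+l\pi)-\phi_3,\ \pi\mathbb Z\Big)\le l^{-2}\quad\text{for infinitely many }l\in\mathbb N.\tag{11}$$

In a bounded interval of values of $\omega_3$, the $l$th inequality holds on a set of measure $O(l^{-2})$. By the Borel–Cantelli lemma, (11) fails for almost every $\omega_3$, and then $\gamma_*\ge s_3/3$.

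*Upper bounds.* For $m=2$, use Lemma 4. For $m\ge3$, we have $\{1,2\}=\{m_1,k\}$ with $k$ splitting. Put $T=(\phi+2\pi l)/\omega_k$ and consider the box

$$|\alpha-\alpha_*|\le\delta,\qquad|\phi-\phi_k|\le\pi/2.$$

For small $\delta$, the function $f_{m_1}$ has strictly opposite signs on the two $\alpha$-faces, and so does $f_k$ on the two $\phi$-faces. By (4), the same holds for $c_{m_1}$ and $c_k$ when $l$ is large. The Poincaré–Miranda theorem gives a point where $c_1=c_2=0$. There, (1) and (5) give $\rho(\Phi)=O(e^{Ts_3/3})$. Hence $\gamma_*\le s_3/3$.

Finally, let $m=4$. For an integer $K\ge1$, let $\Omega_K$ be the open set of $\omega_3>0$ such that $\rho(\Phi(T,\alpha))<e^{(s_4/4+1/K)T}$ for some $T>K$ and some $\alpha$. Given $\omega>0$, choose integers $l,l'\to\infty$ with $l'/l\to\omega/\omega_1$, and put

$$T=(\phi+2\pi l)/\omega_1,\qquad\omega_3=(\phi'+2\pi l')/T.$$

Apply the previous argument to the three variables $(\alpha,\phi,\phi')$, with $|\phi'-\phi_3|\le\pi/2$. It gives points where $c_1=c_2=c_3=0$, hence $\rho(\Phi)=O(e^{Ts_4/4})$, and these points satisfy $\omega_3\to\omega$. So $\Omega_K$ is dense. By Baire's theorem, $\bigcap_K\Omega_K$ is a dense $G_\delta$ set, and $\gamma_*\le s_4/4$ on it. ∎

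**Corollary 11 (Slow stabilizability of almost every plant).** Let $n\ge3$. Lebesgue-almost every unstable triple $(A,B,C)$ is slowly stabilizable if and only if

$$\big(\lambda_2\in\mathbb R\text{ and }s_2<0\big)\quad\text{or}\quad\big(\lambda_2\notin\mathbb R\text{ and }s_3<0\big).$$

*Proof.* Almost every triple is minimal, has simple poles, and satisfies Assumption 5 and $s_2s_3\ne0$. Near such a triple, the poles, the residues, and a change of basis form smooth coordinates. By Fubini's theorem, the Borel set defined by $m=4$ and (11) is therefore null. Outside it, the proof of Theorem 10 gives $\gamma_*=s_2/2$ if $\lambda_2$ is real, and $\gamma_*=s_3/3$ otherwise. By Lemma 3, the plant is slowly stabilizable if $\gamma_*<0$ and is not if $\gamma_*>0$. ∎

The gain cancels one coefficient of the characteristic polynomial, and the phase of an oscillating mode cancels a second. A plant with an unstable complex pair can therefore be slowly stabilizable, although by Theorem 9 it is never low-bias stabilizable.

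## VI. Numerical example

The values in this section are evaluated from the formulas above, without simulation. The linearized pendulum of [1] has the transfer function $1/(s^3+4s^2+4s-2)$, so

$$\lambda\approx0.3593,\qquad\lambda_{2,3}\approx-2.1797\pm0.9030\,\mathrm i,\qquad1/R=3\lambda^2+8\lambda+4\approx7.262.$$

From $h(0)=h'(0)=0$ we obtain

$$g(t)=-e^{\sigma_2t}\Big(\cos\omega_2t+\frac{\lambda-\sigma_2}{\omega_2}\sin\omega_2t\Big).$$

Bounding $|\sin\omega_2t|$ by $\omega_2t$ gives

$$\ell\le\lambda\Big(\frac1{|\sigma_2|}+\frac{\lambda-\sigma_2}{\sigma_2^2}\Big)<0.36.$$

Since $s_2\approx-1.82$, Theorem 9(a) applies. With $\alpha=1/R$ and a large enough threshold, every sufficiently small bias stabilizes the pendulum from a given compact set. With zero bias, we may take $\nu=6$, so each interval between spikes is at least six times the previous one.

For this gain, the coefficients of $\Phi(T,\alpha)$ are

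$$c_1=2e^{\sigma_2T}\cos\omega_2T-g(T),\qquad c_2=2e^{2\sigma_2T}-e^{\lambda T}g(T),\qquad c_3=e^{-4T}.$$

As $|g(T)|\le3e^{\sigma_2T}$, we have $|c_1|+|c_2|+|c_3|<1$ for all $T\ge1.1$. So $\mathcal A$ is asymptotically stable at every positive resting rate up to $0.9$. The certified design of [1] uses a rate of about $353$.

Slow firing also improves the asymptotic decay rate here. As $\overline T\to\infty$, the rate is at least $|s_2|/2-o(1)\approx0.91$, and well-chosen periods and gains approach $|s_3|/3=4/3$. No static gain exceeds $2/3$. This follows from the Gauss–Lucas theorem, because the derivative of the closed-loop polynomial is $(3s+2)(s+2)$ for every gain.

The plant $(s-1)/((s-2)(s+3))$ separates the two properties of Definition 2. It has exactly one pole between its zeros at $1$ and $\infty$, so no stable LTI controller, and in particular no SOF, stabilizes it [14]. For $\alpha=1/R=5$, we find $c_1=-3e^{-3T}$ and $c_2=-4e^{-T}$, so $\rho(\Phi)<1$ for all $T\ge3/2$. The plant is therefore slowly stabilizable. However, $\ell=8/3$, so it is not low-bias stabilizable.

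## VII. Conclusion

A proportional neuron can stabilize an unstable plant while firing arbitrarily slowly at rest. With a free threshold, at most three poles decide this for almost every plant of order at least three. With a fixed threshold, the saddle value and the number $\ell$ decide it for every minimal plant of order at least two, apart from the boundary cases $s_2=0$ and $\ell=1$, which we leave open.

These results concern the disturbance-free model, and the gain tolerance in Theorem 9 shrinks exponentially with the resting period. A natural next step is a rule that learns the gain from the intervals between spikes. Another is to determine how a leak or a refractory period moves the threshold $\ell=1$.

## Appendix: Proofs

*Proof of Lemma 3.* By (3), $0\le\overline T-T(\mathbf x)=O(\|\mathbf x\|)$. The impact map is therefore $\Phi(\overline T,\alpha)\mathbf x+O(\|\mathbf x\|^2)$, and Lyapunov's first method applies to it. Every flow, including the first, lasts at most $\overline T$, so a flow and a jump increase $\|\mathbf x\|$ by at most a fixed factor. The conclusions thus transfer to $\mathcal A$. In the stable case, the basin contains a set $\{\|\mathbf x\|\le r\}\times[0,\Delta]$, and scaling gives the last claim. ∎

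*Proof of Lemma 4.* We start with the upper bound. If $\sigma_1=\sigma_2$, take $\alpha=0$. Otherwise, take $\alpha=1/R$ and $\sigma'\in(\sigma_2,\lambda)$. By (6), $e^{AT}J$ maps $(P,\mathbf W)$ to a state with

$$|P'|\le O(e^{\lambda T})\|\mathbf W\|,\qquad\|\mathbf W'\|\le O(e^{\sigma'T})(|P|+\|\mathbf W\|).$$

For the norm $|P|+e^{(\lambda-\sigma')T/2}\|\mathbf W\|$, its operator norm is $O(e^{(\lambda+\sigma')T/2})$. Letting $\sigma'\downarrow\sigma_2$ gives the upper bound.

For the lower bound, set $U(T):=\operatorname{tr}e^{AT}$. Computing $\operatorname{tr}\Phi$ and $\operatorname{tr}\Phi^2$ gives

$$c_1=U(T)-\alpha h(T),\qquad c_2=\tfrac12\big(U(T)^2-U(2T)\big)-\alpha F(T),$$

where $F(T):=U(T)h(T)-h(2T)$. The gain cancels in the combination

$$D(T):=F(T)c_1-h(T)c_2=\tfrac12h(T)\big(U(T)^2+U(2T)\big)-U(T)h(2T).$$

We claim that the exponential polynomial $D$ has an exponent of real part $\sigma_1+s_2$. Its exponents are sums of three poles, and the lexicographic order is compatible with addition. By minimality, a pole $\zeta$ of multiplicity $d$ contributes $q(T)e^{\zeta T}$ to $h$, with $q$ of degree exactly $d-1$. It contributes $de^{\zeta T}$ to $U$.

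- Suppose $\lambda_1$ has multiplicity $d\ge2$ and polynomial $q$. The coefficient of $e^{3\lambda_1T}$ in $D$ is $\frac12(d^2+d)q(T)-d\,q(2T)$. It is non-zero because $d+1\ne2^d$.
- Suppose $\lambda_1$ is simple, and let $\lambda_2$ have multiplicity $d$ and polynomial $q$. The exponent $2\lambda_1+\lambda_2$ arises only from the poles $\lambda_1,\lambda_1,\lambda_2$. Its coefficient is $\frac12(q+2dR_1)+\frac12q-dR_1=q\ne0$.

This proves the claim.

The exponents of $h$ have real part at most $\sigma_1$. Those of $F$ have real part at most $s_2$, since the terms in $e^{2\lambda_1T}$ cancel when $\lambda_1$ is simple. Suppose that $\limsup\gamma<\beta<s_2/2$. Applying (1) with a suitable $\alpha$ at each large $T$ gives

$$|D(T)|\le e^{(s_2+\beta+o(1))T}+e^{(\sigma_1+2\beta+o(1))T}.$$

Both $s_2+\beta$ and $\sigma_1+2\beta$ are smaller than $\sigma_1+s_2$, which contradicts the claim. ∎

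*Proof of Lemma 6.* Use complex coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\oplus A'$, with $C_j=1$ and $B_j=R_j$ for $j\le m$. Put $\tilde\sigma_j:=\sigma_j$ for $j\le m$. For $j>m$, let $\tilde\sigma_j$ be one fixed number in $(\sigma_{m+1},\sigma_m)$.

For $\alpha\in\{0,1\}$, column $j$ of $\Phi$ is $O(e^{\tilde\sigma_jT})$. Each minor is affine in $\alpha$, because $BC$ has rank one. The principal minor with index set $S$ is therefore

$$O\Big((1+|\alpha|)\exp\Big(T\sum_{j\in S}\tilde\sigma_j\Big)\Big),$$

uniformly in $\omega_1,\dots,\omega_m$. This gives (5), since the mean of the $k$ largest $\tilde\sigma_j$ is non-increasing in $k$.

For $S\subset\{1,\dots,m\}$, the minor equals $(1-\alpha\sum_SR_j)\exp(T\sum_S\lambda_j)$. Among sets of size $k\le m$, the largest exponent $s_k$ is attained only by $\{1,\dots,k\}$ and, if $k$ is splitting, by $\{1,\dots,k-1,k+1\}$. In the latter case the two minors are complex conjugates. This gives (4). ∎

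*Proof of Lemma 7.* Fix $\mu\in(\lambda\nu,|\sigma_2|)$. In this proof, implied constants are independent of $L$, $r$, $\overline T$, and $\varepsilon$.

We first bound the amplitude at the end of a flow. Real numbers satisfy $|a|\le|a+a'|+\sqrt{|aa'|}$. Apply this to $a=p_ie^{\lambda t}$ and $a'=Ce^{At}\mathbf w_i$, and integrate over the flow. Since $\mu>\lambda$, any flow with $|p_i|\le1$ and $\|\mathbf w_i\|\le3\lambda\|\mathbf b\|$ satisfies

$$|P_i|/\lambda\le1-\tau_i+O(|p_i|^{1/2}).\tag{12}$$

*Induction step.* Suppose that a finite flow $i\ge0$ satisfies (8). Then $|P_i|\le2\lambda$ and $\mathbf W_i=O(e^{-\mu T_i})$, so (6) gives

$$p_{i+1}=O\big(e^{-\lambda\overline T}+e^{-\mu T_i}\big),\qquad\mathbf w_{i+1}=-P_i\mathbf b+O(e^{-\lambda L}).\tag{13}$$

For large $L$, (12) and (13) give the last two inequalities of (8) for flow $i+1$. From (7), (8), and (13), we also get

$$\int_0^\infty|Ce^{At}\mathbf w_{i+1}|\,dt\le\ell(1-\tau_i)+2\delta.\tag{14}$$

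To prove (9), we may assume that $T_{i+1}<\nu T_i$ and $\tau_{i+1}<1-\delta$, as otherwise it holds already. Then (13) gives, for large $L$,

$$|P_{i+1}|=O\big(e^{-\lambda\delta\overline T}+e^{-(\mu-\lambda\nu)T_i}\big)\le\lambda\delta.$$

Combining this with the firing condition and (14), we obtain

$$1-\tau_{i+1}=\int_0^{T_{i+1}}|y|\,dt\le\frac{|P_{i+1}|}\lambda+\ell(1-\tau_i)+2\delta\le\ell(1-\tau_i)+3\delta.$$

So (9) holds. Its first alternative gives $T_{i+1}\ge L$ directly. Its second gives $\tau_{i+1}\ge(1-\ell)/2$, and again $T_{i+1}\ge L$. Thus flow $i+1$ satisfies (8).

*Initialization.* Fix $L$ as above, and then take $r$ small. If $T_0\ge L$, flow $0$ satisfies (8) by (12). If $T_0<L$, then $(p_1,\mathbf w_1)=O(e^{\lambda L}r)$. In that case, $T_1<L$ would give

$$\tfrac12\le1-\tau_1=\int_0^{T_1}|y|\,dt=O(e^{2\lambda L}r),$$

which is false for small $r$. Hence $T_1\ge L$, and flow $1$ satisfies (8) by (12). ∎

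*Proof of Lemma 8.* Fix

$$\lambda<\mu<|\sigma_2|,\qquad\lambda/\mu<\kappa<1,\qquad0<\theta_-<1/\ell<\theta_+<1.$$

The function $g$ is analytic and not identically zero, so it is non-zero at arbitrarily large times. We can therefore choose $T_-=T_-(\overline T)\to\infty$ so slowly that $T_-<\kappa\overline T$ and

$$|g(T_-)|\,e^{\lambda(1-\theta_+)\overline T}\to\infty.$$

Let $\varsigma:=\operatorname{sign}g(T_-)$. For $(T_1,\theta)\in[T_-,\kappa\overline T]\times[\theta_-,\theta_+]$, set

$$T_2:=\overline T-\theta(\overline T-T_1).$$

Then $\max\{T_1,(1-\theta_+)\overline T\}\le T_2<\overline T$. All estimates below are uniform on this rectangle.

Start from the state $(1,\mathbf W)$ with $\mathbf W\in E$. Apply a jump, a flow of length $T_1$, a jump, and a flow of length $T_2$. Denote the successive states by $(p_1,\mathbf w_1)$, $(P_1,\mathbf W_1)$, $(p_2,\mathbf w_2)$, and $(P_2,\mathbf W_2)$. They are affine in $\mathbf W$, and (6) gives

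$$P_1=\varepsilon e^{\lambda T_1}+O(e^{\lambda T_1}\|\mathbf W\|),\qquad\mathbf W_1=-(1-\varepsilon)e^{AT_1}\mathbf b+O(\|\mathbf W\|).$$

Here $\varepsilon e^{\lambda T_1}=o(1)$ because $\kappa<1$. So the map $\mathbf W\mapsto\mathbf W_2$ has constant term $O(e^{-\mu T_2})$ and linear part $O(e^{\lambda T_1-\mu T_2})=o(1)$. The equation $\mathbf W_2=\varsigma\mathbf W$ therefore has a unique solution, which is continuous on the rectangle and is $O(e^{-\mu T_2})$.

For this solution, $e^{\lambda T_2}\|\mathbf W\|=o(1)$. It follows that $P_1$, $p_2$, and $\mathbf w_2$ are $o(1)$, and that $\mathbf w_1=-\mathbf b+o(1)$. Since $\varepsilon e^{\lambda T_2}=O(1)$, we also have

$$P_2=e^{\lambda T_2}\big(\varepsilon P_1-(1-\varepsilon)C\mathbf W_1\big)=(1-\varepsilon)^2e^{\lambda T_2}g(T_1)+o(1).$$

Hence, for large $\overline T$, the function $\varsigma P_2-1$ is positive on the side $T_1=T_-$. It is negative on the side $T_1=\kappa\overline T$, because $\mu\kappa>\lambda$.

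Next, define

$$\begin{aligned}Y_1&:=\int_0^{T_1}\big|P_1e^{\lambda(t-T_1)}+Ce^{At}\mathbf w_1\big|\,dt=\ell/\lambda+o(1),\\ Y_2&:=\int_0^{T_2}\big|\varsigma e^{\lambda(t-T_2)}+Ce^{At}\mathbf w_2\big|\,dt=1/\lambda+o(1).\end{aligned}$$

The function $\theta Y_1-Y_2$ is negative for $\theta=\theta_-$ and positive for $\theta=\theta_+$. By the Poincaré–Miranda theorem, there is a point of the rectangle where $P_2=\varsigma$ and $Y_2=\theta Y_1$. At this point, $(P_2,\mathbf W_2)=\varsigma(1,\mathbf W)$, and $Y_1,Y_2$ are the integrals of $|y|$ over the two flows.

Multiply all states by $a:=(1-T_1/\overline T)/Y_1$, which is positive and $O(1)$. Then $aY_j=1-T_j/\overline T$ for $j=1,2$, so both flows satisfy the firing condition (3). The NICS is invariant under $\mathbf x\mapsto-\mathbf x$, so we obtain a periodic solution with two or four spikes per period. It passes through the post-jump plant state $a(p_2,\mathbf w_2)$, which is non-zero and $o(1)$. ∎
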